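# An Arcsine Law for the Flip Schelling Process, with Lower Bounds for All Rounds on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Flip Schelling Process (FSP), the vertices of a graph receive one of two types uniformly at random and then simultaneously adopt the majority type of their neighbors. Bläsius, Friedrich, Krejca, and Molitor studied one round on two-dimensional random geometric graphs with expected average degree $2\le\bar\delta=o(\sqrt n)$. They bounded the expected fraction of monochrome edges from below by $1/2+c$, with a positive constant $c<0.003$.

We determine this fraction. We show that, in every graph, the probability that an edge is monochrome after one round lies between two nearly equal arcsine expressions in the relative size of its common neighborhood. For random geometric graphs on the $d$-dimensional unit torus with radius at most $1/4$, we then prove the following.

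1. After one round, the expected fraction is $F_d+O(1/\bar\delta)$ for an explicit integral $F_d$, with $F_2\approx0.7043$.
2. If the process is iterated, then in every round an edge is monochrome with probability at least $1/2+c_d\min\{1,\bar\delta\}$, where $c_d>0$.
3. If $\bar\delta\to\infty$ and $\bar\delta=o(n)$, then with high probability the fraction is at least $0.61$ in all rounds for $d=2$. For every sufficiently large fixed $d$, it is at least $F_d-o(1)$ in all rounds, which is optimal.

For Erdős–Rényi graphs $\mathcal G(n,p)$ with a diverging expected number of edges, the expected fraction after one round is $1/2+\arcsin(p)/\pi+o(1)$.

**Keywords:** Schelling segregation, majority dynamics, random geometric graphs

## 1 Introduction

Residential segregation can arise from mild individual preferences. Schelling [15] demonstrated this with a model in which agents of two types move when too few of their neighbors are like them. Rigorous analyses came much later, for example by Brandt et al. [6] on the cycle and by Omidvar and Franceschetti [14] on the grid. For agents on a lattice who asynchronously adopt the majority type in a large window, Holden and Sheffield [11] described the early phase by a differential equation with Gaussian initial data.

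When agents adopt the majority type simultaneously, the process is known as majority dynamics. On sufficiently dense Erdős–Rényi graphs, it quickly leads to unanimity [1, 8]. In geometric settings, Błaszczyszyn, Yogeshwaran, and Yukich [4] obtained Gaussian fluctuations for the size of the majority, and Bierwirth and Lengler [2] analyzed boundaries between the types in a mean-field approximation.

Closest to this paper is the work of Bläsius, Friedrich, Krejca, and Molitor [3]. Their *Flip Schelling Process* (FSP) is one simultaneous majority round from uniformly random types, and they measure segregation by the fraction of monochrome edges. Their main theorem [3, Theorem 6] concerns random geometric graphs on the two-dimensional torus with expected average degree $\bar\delta=o(\sqrt n)$. It bounds the expected fraction from below by
$$
\frac12+\frac9{800}\left(\frac12-\frac1{\sqrt{2\pi\lfloor\bar\delta/2\rfloor}}\right)^2\left(1-e^{-\bar\delta/2}\Big(1+\frac{\bar\delta}2\Big)\right)(1-o(1)).
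$$
For $\bar\delta\ge2$, this lies between $1/2$ and $1/2+9/3200<0.503$. For Erdős–Rényi graphs with $\bar\delta=o(\sqrt n)$, they prove an upper bound of $1/2+o(1)$. We know of no later improvement of these bounds.

We replace their lower bound by upper and lower bounds that hold in every dimension $d$, for every $n\ge3$, and for every radius $r\le1/4$, which includes degrees linear in $n$; cf. Theorem 6. Both bounds approach an explicit constant $F_d$ at rate $1/\bar\delta$, and $F_2\approx0.7043$.

The basis is an arcsine law for a single edge of an arbitrary graph; cf. Theorem 7. That an arcsine appears in the limit is classical: it follows from the central limit theorem and Sheppard's formula [16], as for the noise stability of majority [13, Chapter 5]. Theorem 7 gives explicit bounds for all degrees. It starts from the observation, used by Benjamini et al. [1], that all terms in the Fourier expansion of the correlation of two majorities are non-negative. They keep the first level of this expansion, whereas we control all levels.

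We then show that geometric segregation persists when the process is iterated; cf. Theorem 10. This does not follow from the one-round result, since a simultaneous round can decrease the number of monochrome edges. In each fixed dimension, we obtain a lower bound for all degrees that does not depend on the round. If $\bar\delta\to\infty$ and $\bar\delta=o(n)$, then with high probability the fraction never drops below $0.61$ in two dimensions, and the first round is the least segregated one in every sufficiently large fixed dimension. We do not claim that $0.61$ is optimal, and we do not determine the long-run value of the fraction.

Random positions turn out to be unnecessary for a constant advantage over $1/2$. Every unit disk graph of sufficiently large average degree has such an advantage in expectation, in every round; cf. Theorem 13. Finally, we determine the one-round fraction for Erdős–Rényi graphs whenever the expected number of edges diverges; cf. Theorem 16.

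Overall, the overlap of neighborhoods determines the segregation after one round, and geometric packing constraints keep it from disappearing later.

## 2 Model and Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ vertices and adjacency matrix $A$. We write $N_v$ for the neighborhood of $v$, $\delta_v=|N_v|$ for its degree, and $N_{u\cap v}=|N_u\cap N_v|$.

The initial types $\sigma_0(v)\in\{-1,1\}$ are independent and uniform. In round $t\ge1$, all vertices update by
$$
\sigma_t(v)=\operatorname{sgn}\Big(\sum_{u\in N_v}\sigma_{t-1}(u)+\tfrac12\xi_{t,v}\Big),
$$
where the *coins* $\xi_{t,v}\in\{-1,1\}$ are independent and uniform. A coin matters only in a tie, and round $1$ is the FSP of [3]. An edge is *monochrome* if its endpoints have the same type. The fraction of monochrome edges after round $t$ is
$$
X_t=\frac12+\frac{\sigma_t^\top A\sigma_t}{4|E|},
$$
with $X_t=1/2$ if $E=\emptyset$.

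A *random geometric graph* $G\sim\mathcal G_d(n,r)$ has $n$ independent uniform points of the torus $\mathbf R^d/\mathbf Z^d$ as vertices. Two of them are adjacent if their Euclidean distance on the torus is at most $r$. We always assume $0<r\le1/4$ and write $p$ for the volume of a ball of radius $r$. In an *Erdős–Rényi graph* $G\sim\mathcal G(n,p)$, edges appear independently with probability $p>0$. In both models, we assume $n\ge3$ and set
$$
\bar\delta=(n-1)p,\qquad \eta=(n-2)p=\bar\delta-p .
$$
The probability that a fixed pair is monochrome after round $t$, given that it is an edge, is
$$
\mu_t=\frac{\mathrm E[X_t|E|]}{\mathrm E[|E|]}=\frac12+\frac{\mathrm E[\sigma_t^\top A\sigma_t]}{2n\bar\delta}. \tag{1}
$$

Let $B$ be the unit ball of $\mathbf R^d$. For $x\in\mathbf R^d$, define the *overlap*
$$
\rho(|x|)=\frac{\operatorname{vol}(B\cap(x+B))}{\operatorname{vol}(B)}.
$$
With $z$ uniform in $B$, let
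$$
F_d=\frac12+\frac1\pi\mathrm E[\arcsin\rho(|z|)],\qquad
\beta_d=\frac1{\operatorname{vol}(B)}\int_{\mathbf R^d}\rho(|x|)^2\,\mathrm dx .
$$
An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

### 2.1 Technical Lemmas

The first lemma lets us pass between $\mu_t$ and the expected fraction.

**Lemma 1.** *In both models, $\operatorname{Var}[|E|]\le\mathrm E[|E|]=n\bar\delta/2$, and $|\mathrm E[X_t]-\mu_t|\le\sqrt{2/(n\bar\delta)}$ for all $t$.*

*Proof.* The edge indicators are pairwise independent; on the torus, this follows from translation invariance. This gives the variance bound. By (1), $\mathrm E[X_t]-\mu_t$ is the expectation of $X_t\cdot(1-|E|/\mathrm E[|E|])$. Now use $0\le X_t\le1$ and the Cauchy–Schwarz inequality. ∎

**Theorem 2** ([13, Theorem 5.19]). *Let $a=2m+1$. The Fourier coefficient of the majority of $a$ uniform signs on a set of size $\ell$ is zero if $\ell$ is even. If $\ell=2j+1\le a$, it equals $(-1)^j\lambda_a(\ell)$, where*
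$$
\lambda_a(\ell)=\binom mj\binom{2m}{2j}^{-1}\binom{2m}m4^{-m}.
$$

In particular, for odd $\ell\le a-2$,
$$
(a-\ell-1)\,\lambda_a(\ell+2)=\ell\,\lambda_a(\ell). \tag{2}
$$
We compare these coefficients with those of the series $\arcsin x=\sum_{\ell\text{ odd}}\theta_\ell x^\ell$, which satisfy $\theta_1=1$ and $\theta_{\ell+2}=\theta_\ell\,\ell^2/((\ell+1)(\ell+2))$.

**Lemma 3.** *Let $a$ be odd. Then $\lambda_a(1)^2\ge2/(\pi a)$. Moreover, for integers $1\le\ell\le c\le a-1$ with $\ell$ odd,*
$$
\binom c\ell\lambda_a(\ell)^2\le\frac2\pi\,\theta_\ell\left(\frac c{a-1/2}\right)^\ell .
$$

*Proof.* We have $\lambda_{a+2}(1)=\lambda_a(1)\,a/(a+1)$. Hence $a\lambda_a(1)^2$ decreases in $a$, and $(a-\frac12)\lambda_a(1)^2$ increases. Both tend to $2/\pi$ by Stirling's formula. This proves the first claim and the case $\ell=1$ of the second.

When $\ell$ is replaced by $\ell+2\le c$, Equation (2) shows that the left-hand side is multiplied by
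$$
\frac{\theta_{\ell+2}}{\theta_\ell}\cdot\frac{(c-\ell)(c-\ell-1)}{(a-\ell-1)^2}
\le\frac{\theta_{\ell+2}}{\theta_\ell}\left(\frac{c-(\ell+\frac12)}{a-\frac12-(\ell+\frac12)}\right)^2
\le\frac{\theta_{\ell+2}}{\theta_\ell}\left(\frac c{a-\frac12}\right)^2 .
$$
The claim follows by induction. ∎

**Theorem 4** (Sheppard's formula [16]). *If $(U,W)$ is a centered Gaussian pair with positive variances and correlation $\gamma$, then $\mathrm E[\operatorname{sgn}(U)\operatorname{sgn}(W)]=\frac2\pi\arcsin\gamma$.*

**Lemma 5.** *For $0\le\tau\le2$, we have $\rho(\tau)\le1-\tau/2$ and*
$$
\frac{1-\tau/2}{d}\Big(1-\frac{\tau^2}4\Big)^{d/2}\le\rho(\tau)\le\Big(1-\frac{\tau^2}4\Big)^{d/2}.
$$
*For $d=2$, we have $\mathrm E[\rho(|z|)]=1-\frac{3\sqrt3}{4\pi}>0.5865$ and $\beta_2=1-\frac{16}{3\pi^2}>0.4596$.*

*Proof.* Consider a chord of $B$ of length $L\le2$ parallel to the shift. Its part inside the shifted ball has length $\max\{L-\tau,0\}\le L(1-\tau/2)$. This gives the first bound.

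Let $R=\sqrt{1-\tau^2/4}$. The intersection of the two balls lies in a ball of radius $R$. It contains two cones of height $1-\tau/2$ over a $(d-1)$-dimensional ball of radius $R$. Since $\operatorname{vol}(B)$ is at most twice the volume of the $(d-1)$-dimensional unit ball, the displayed bounds follow.

For $d=2$, substitute $\tau=2\cos(\varphi/2)$. Then $\rho=(\varphi-\sin\varphi)/\pi$ and $2\tau\,\mathrm d\tau=-2\sin\varphi\,\mathrm d\varphi$. The two quantities become
$$
\frac2\pi\int_{2\pi/3}^\pi(\varphi-\sin\varphi)\sin\varphi\,\mathrm d\varphi
\quad\text{and}\quad
\frac2{\pi^2}\int_0^\pi(\varphi-\sin\varphi)^2\sin\varphi\,\mathrm d\varphi,
$$
which have the stated values. ∎

## 3 Monochrome Edges after One Round

This section proves the main theorem.

**Theorem 6.** *Let $G\sim\mathcal G_d(n,r)$ with $d\ge1$, $n\ge3$, and $r\le1/4$. Then*
$$
\frac1\pi\,\mathrm E\left[\arcsin\Big(\frac\eta{\eta+5}\,\rho(|z|)\Big)\right]
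\;\le\;\mu_1-\frac12\;\le\;
\frac\eta{\eta+1/2}\Big(F_d-\frac12\Big). \tag{3}
$$
*The expected fraction of monochrome edges after the FSP differs from $\mu_1$ by at most $\sqrt{2/(n\bar\delta)}$ and satisfies*
$$
|\mathrm E[X_1]-F_d|\le7/\bar\delta .
$$
*If $d$ is fixed, $\bar\delta\to\infty$, and $\bar\delta=o(n)$, then $X_1\to F_d$ in probability.*

For fixed $d$, the bounds have the right order at both ends of the degree range. They give $\mu_1-\frac12=\Theta(\bar\delta)$ for $\bar\delta\le1$ and $F_d-\mu_1=\Theta(1/\bar\delta)$ for $\bar\delta\ge1$. In two dimensions,
$$
F_2=\frac12+\frac2\pi\int_0^1\tau\arcsin\left(\frac2\pi\arccos\frac\tau2-\frac\tau\pi\sqrt{1-\frac{\tau^2}4}\right)\mathrm d\tau\approx0.7043 .
$$
The decimal value comes from numerical integration. Our proofs use only $F_2>0.699$, which follows from Lemma 5 and Jensen's inequality. Also, (3) gives $\mu_1\ge\frac12+0.186\,\eta/(\eta+5)$ for $d=2$. For large $n$, the expected fraction thus exceeds $0.55$ already at $\bar\delta=2$.

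The proof has three steps. **1.** We bound the probability that an edge of an arbitrary graph is monochrome in terms of its neighborhood sizes. **2.** We average these bounds over random neighborhoods, which replaces sizes by volumes. **3.** We show that distant edges are asymptotically independent, which gives concentration.

### 3.1 Common Neighborhoods Yield an Arcsine Law

**Theorem 7.** *Let $\{u,v\}$ be an edge of an arbitrary graph, and let $M$ be the event that it is monochrome after the FSP. Then*
$$
\frac1\pi\arcsin\frac{N_{u\cap v}}{\sqrt{(\delta_u+3)(\delta_v+3)}}
\;\le\;\Pr[M]-\frac12\;\le\;
\frac1\pi\arcsin\frac{N_{u\cap v}}{\sqrt{(\delta_u-\frac12)(\delta_v-\frac12)}} .
$$

*Proof.* Let $a\in\{\delta_u,\delta_u+1\}$ and $b\in\{\delta_v,\delta_v+1\}$ be odd. Then $\sigma_1(u)$ is the majority of $a$ independent signs: the types of the neighbors of $u$ and, if $\delta_u$ is even, its coin. Likewise, $\sigma_1(v)$ is the majority of $b$ signs. The two majorities share exactly $c=N_{u\cap v}\le\min\{\delta_u,\delta_v\}-1$ inputs.

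Let $L_\ell=\lambda_a(\ell)\lambda_b(\ell)>0$. All sums in this proof run over odd $\ell\le\min\{a,b\}$. By Theorem 2 and Parseval's identity,
$$
2\Pr[M]-1=\mathrm E[\sigma_1(u)\sigma_1(v)]=g(c),\qquad\text{where}\quad g(i)=\sum_\ell\binom i\ell L_\ell . \tag{4}
$$
For the upper bound, take the geometric mean of the bounds of Lemma 3 for $a$ and for $b$, sum over $\ell$, and use $a\ge\delta_u$ and $b\ge\delta_v$.

For the lower bound, a termwise comparison is impossible because the sum in (4) is finite. Instead, we show that the increments of $g$ satisfy a discrete version of the differential equation of the arcsine. For $0\le i\le\min\{a,b\}-1$, let
$$
\Delta_i=g(i+1)-g(i)=\sum_\ell\binom i{\ell-1}L_\ell .
$$
Now let $i\le\min\{a,b\}-2$. Then $\Delta_{i+1}-\Delta_i=\sum_{\ell\le i}\binom i\ell L_{\ell+2}$. The identities $\ell\binom i\ell=(i-\ell+1)\binom i{\ell-1}$ and $(i-\ell+2)\binom i{\ell-2}=(\ell-1)\binom i{\ell-1}$ give
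$$
i\binom i{\ell-1}=\ell^2\binom i\ell-(i-\ell+2)(i-\ell)\binom i{\ell-2}.
$$
We multiply by $L_\ell$, sum over $\ell$, and shift the index in the last term. Since $\ell^2L_\ell=(a-\ell-1)(b-\ell-1)L_{\ell+2}$ by (2), we obtain
$$
\begin{aligned}
i\Delta_i&=\sum_{\ell\le i}\binom i\ell L_{\ell+2}\big[(a-\ell-1)(b-\ell-1)-(i-\ell)(i-\ell-2)\big]\\
&=\sum_{\ell\le i}\binom i\ell L_{\ell+2}\big[ab-i^2+1-(\ell+1)(a+b-2i)\big]\\
&\le(ab-i^2)(\Delta_{i+1}-\Delta_i).
\end{aligned}
$$
Thus $\Delta_{i+1}\ge\Delta_i\,(1+i/(ab-i^2))$. Squaring yields
$$
\Delta_{i+1}^2(ab-i^2)\ge\Delta_i^2(ab-i^2+2i)\ge\Delta_i^2\big(ab-(i-1)^2\big).
$$
By Lemma 3, $\Delta_i=L_1\ge\frac2\pi(ab)^{-1/2}$ for $i\in\{0,1\}$. By induction, $\Delta_i\ge\frac2\pi(ab-(i-1)^2)^{-1/2}$ for $1\le i<c$.

Let $S=(a+2)(b+2)$. Then $S-1\ge ab$, and $S-(i+1)^2\ge ab-(i-1)^2$ for $i<c$. Hence, for all $0\le i<c$,
$$
\Delta_i\ge\frac2\pi\cdot\frac1{\sqrt{S-(i+1)^2}}\ge\frac2\pi\int_i^{i+1}\frac{\mathrm dx}{\sqrt{S-x^2}} .
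$$
Summing gives $g(c)\ge\frac2\pi\arcsin(c/\sqrt S)$. Finally, $S\le(\delta_u+3)(\delta_v+3)$. ∎

### 3.2 Random Neighborhoods Preserve the Arcsine Law

The next lemma uses no concentration, so it also applies to small degrees.

**Lemma 8.** *Consider a random graph on $n\ge3$ vertices in which $u$ and $v$ are adjacent. Suppose that every other vertex, independently, is adjacent to $u$ with probability $p$, to $v$ with probability $p$, and to both with probability $p\rho>0$. With $\eta=(n-2)p$,*
$$
\frac2\pi\arcsin\frac{\eta\rho}{\eta+5}\le\mathrm E[\sigma_1(u)\sigma_1(v)]\le\frac\eta{\eta+1/2}\cdot\frac2\pi\arcsin\rho .
$$

*Proof.* Let $a$, $b$, $c$ be as in the previous proof.

For the upper bound, use $L_\ell\le(\lambda_a(\ell)^2+\lambda_b(\ell)^2)/2$ in (4). By symmetry, it suffices to bound the expectation of $\sum_\ell\binom c\ell\lambda_a(\ell)^2$. Given $j=\delta_u-1$, we have $c\sim\mathrm{Bin}(j,\rho)$, so $\binom c\ell$ has conditional mean $\binom j\ell\rho^\ell$. By Lemma 3 and $a\ge j+1$,
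$$
\sum_{\ell\le j\text{ odd}}\binom j\ell\rho^\ell\lambda_a(\ell)^2
\le\frac2\pi\sum_{\ell\text{ odd}}\theta_\ell\Big(\frac{j\rho}{j+1/2}\Big)^\ell
\le\frac j{j+1/2}\cdot\frac2\pi\arcsin\rho .
$$
The last expression is concave in $j$, and $\mathrm E[j]=\eta$. Jensen's inequality gives the claim.

For the lower bound, let $H=\sqrt{(\delta_u+3)(\delta_v+3)}$. By Theorem 7 and the positivity of the $\theta_\ell$, it suffices to prove $\mathrm E[(c/H)^\ell]\ge(\eta\rho/(\eta+5))^\ell$ for all odd $\ell$. Let $\mathrm E'$ denote expectation conditioned on one fixed vertex being a common neighbor. Writing one factor $c$ as a sum of indicators gives
$$
\mathrm E[(c/H)^\ell]=\eta\rho\cdot\mathrm E'[c^{\ell-1}H^{-\ell}].
$$
Under this conditioning, $c-1\sim\mathrm{Bin}(n-3,p\rho)$, while $\delta_u-2$ and $\delta_v-2$ each follow $\mathrm{Bin}(n-3,p)$. Therefore
$$
\mathrm E'[1/c]=\frac{1-(1-p\rho)^{n-2}}{\eta\rho}\le\frac1{\eta\rho},
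\qquad
\mathrm E'[H]\le\mathrm E'\Big[\frac{\delta_u+\delta_v}2+3\Big]\le\eta+5 .
$$
The function $(x,y)\mapsto x^{-(\ell-1)}y^{-\ell}$ is convex and non-increasing in each argument for $x,y>0$. Jensen's inequality, applied to $(1/c,H)$, gives $\mathrm E'[c^{\ell-1}H^{-\ell}]\ge(\eta\rho)^{\ell-1}(\eta+5)^{-\ell}$. ∎

### 3.3 Distant Edges Are Almost Independent

We state the concentration result for weighted majorities, which we need again in Section 4. Let $h\colon[0,\infty)\to[0,1]$ be measurable, zero on $(2,\infty)$, and not almost everywhere zero. Define
$$
y^h(v)=\operatorname{sgn}\sum_{w\ne v}h\Big(\frac{\operatorname{dist}(v,w)}r\Big)\sigma_0(w),
\qquad
\gamma_h(z)=\frac{\int_{z+B}h(|x|)\,\mathrm dx}{\sqrt{\operatorname{vol}(B)\int_{\mathbf R^d}h(|x|)^2\,\mathrm dx}},
$$
where ties in $y^h(v)$ are broken by $\xi_{1,v}$.

**Lemma 9.** *Let $G\sim\mathcal G_d(n,r)$ with $d$ fixed, $\bar\delta\to\infty$, and $\bar\delta=o(n)$. Then $\sigma_1^\top Ay^h/(n\bar\delta)$ converges in probability to $\Gamma=\frac2\pi\mathrm E[\arcsin\gamma_h(z)]$.*

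*Proof.* The assumptions mean that $r\to0$ and $nr^d\to\infty$. Let $T_{uv}=A_{uv}\sigma_1(u)y^h(v)$. Given that $\{u,v\}$ is an edge, $u=v+rz$ with $z$ uniform in $B$.

Fix $z$, and consider the pair of sums that determine $\sigma_1(u)$ and $y^h(v)$. Up to a bounded term, it is a sum of $n-2$ independent, identically distributed, bounded, centered vectors. After division by $\sqrt{nr^d}$, it converges by the Lindeberg central limit theorem to a Gaussian pair with positive variances and correlation $\gamma_h(z)$. In particular, ties have vanishing probability. Theorem 4 and dominated convergence give $\mathrm E[T_{uv}]=p(\Gamma+o(1))$.

Next, take two disjoint pairs $(u,v)$ and $(u',v')$, and condition on both being edges. Their displacements $z,z'$ are independent, and independently of them, $\operatorname{dist}(v,v')>4r$ with probability $1-o(1)$. In that case, no vertex contributes to the sums of both pairs, and the joint law of the four sums depends on the positions only through $z,z'$. Their Gaussian limit has a block-diagonal covariance matrix. Hence $\mathrm E[T_{uv}T_{u'v'}]=p^2(\Gamma^2+o(1))$.

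Pairs that share a vertex contribute $O(n^3p^2+n^2p)=o((n\bar\delta)^2)$ to the second moment of $\sum_{u,v}T_{uv}$. Chebyshev's inequality completes the proof. ∎

### 3.4 Proof of Theorem 6

**The overlap determines the probability.** Condition on $\{u,v\}$ being an edge and on $u=v+rz$. As $r\le1/4$, the two balls intersect on the torus as they do in $\mathbf R^d$, in a region of volume $p\rho(|z|)$. Lemma 8 applies, and averaging over $z$ gives (3).

**The two bounds are close.** For $s\in[0,1]$ and $0<\tau\le1$, Lemma 5 yields
$$
\arcsin\rho(\tau)-\arcsin(s\rho(\tau))\le\frac{1-s}{\sqrt{1-\rho(\tau)^2}}\le(1-s)\sqrt{2/\tau}.
$$
We have $\mathrm E[|z|^{-1/2}]=d/(d-\frac12)\le2$ and $2\sqrt2<\pi$. With $s=\eta/(\eta+5)$, it follows that
$$
0\le F_d-\mu_1\le\frac5{\eta+5}\le\frac5{\bar\delta}.
$$
Lemma 1 and $n\ge\bar\delta$ give the claims on $\mathrm E[X_1]$.

**The fraction is concentrated.** If $h$ is the indicator of $[0,1]$, then $y^h=\sigma_1$ and $\gamma_h(z)=\rho(|z|)$. By Lemma 9, $\sigma_1^\top A\sigma_1/(n\bar\delta)\to2F_d-1$ in probability. By Lemma 1, $2|E|/(n\bar\delta)\to1$ in probability. Hence $X_1\to F_d$ in probability. ∎

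## 4 Monochrome Edges in All Later Rounds

After the first round, the types are dependent and Theorem 7 no longer applies. Nevertheless, the following holds.

**Theorem 10.** *Let $G\sim\mathcal G_d(n,r)$ with $d$ fixed and $r\le1/4$.*

1. *There is a constant $c_d>0$ such that $\mu_t\ge\frac12+c_d\min\{1,\bar\delta\}$ for all $n\ge3$, all such $r$, and all $t\ge1$.*
2. *If $d=2$, $\bar\delta\to\infty$, and $\bar\delta=o(n)$, then with high probability $X_t\ge0.61$ for all $t\ge1$ simultaneously.*
3. *There is an absolute constant $d_0$ such that, if $d\ge d_0$, $\bar\delta\to\infty$, and $\bar\delta=o(n)$, then with high probability $X_t>X_1$ for all $t\ge2$. In particular, $\inf_{t\ge1}X_t\to F_d$ in probability.*

By Lemma 1, the first bound also holds for $\mathrm E[X_t]$, up to an error of $\sqrt{2/(n\bar\delta)}$. By Theorem 6, its dependence on $\bar\delta$ is optimal.

The proof again has three steps. **1.** We recall that agreement between neighbors in *consecutive* rounds never decreases. **2.** We convert this into expected agreement within a *single* round, using only that the graph has no large induced star. **3.** For growing degrees, we obtain a sharper conversion from the spectrum of the ball.

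### 4.1 Agreement between Consecutive Rounds Never Decreases

The following is the classical energy argument for threshold networks [9].

**Lemma 11.** *In every graph, for all $t\ge2$,*
$$
\sigma_{t-1}^\top A\sigma_t=\|A\sigma_{t-1}\|_1\ge\|A\sigma_1\|_1 .
$$
*Hence $\sigma_{t-1}^\top A\sigma_t$ is at least $\sigma_{t-1}^\top A\sigma_{t-1}$, and at least $\sigma_1^\top Ay$ for every $y\in[-1,1]^V$.*

*Proof.* The equality is the update rule. For all $x\in\mathbf R^V$ and $y\in[-1,1]^V$, we have $x^\top Ay\le\|Ax\|_1$. In particular, $\|A\sigma_t\|_1\ge\sigma_t^\top A\sigma_{t-1}=\|A\sigma_{t-1}\|_1$. All claims follow. ∎

### 4.2 Graphs without Large Induced Stars Stay Segregated

For $k\ge1$, a graph is *$K_{1,k+1}$-free* if no vertex has $k+1$ pairwise non-adjacent neighbors. Unit disk graphs have this property with $k=5$. Every outcome of $\mathcal G_d(n,r)$ has it with $k=3^d$, because balls of radius $r/2$ around pairwise non-adjacent neighbors of a vertex are disjoint and lie in a ball of radius $3r/2$.

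Let $\tilde A=A+I$. The first inequality below is a weighted form of the Caro–Wei bound [7, 17].

**Lemma 12.** *Let $G$ be $K_{1,k+1}$-free, and let $a,b\in[0,\infty)^V$. Then, for every vertex $v$,*
$$
\sum_{u:\,a_u>0}\tilde A_{uv}\frac{a_u}{(\tilde Aa)_u}\le k. \tag{5}
$$
*Moreover, $(a^\top\tilde Ab)^2\le k^2\,(a^\top\tilde Aa)(b^\top\tilde Ab)$.*

*Proof.* Give each vertex $u$ with $a_u>0$ an independent exponential clock of rate $a_u$. Select $u$ if its clock rings before those of all its neighbors. This has probability $a_u/(\tilde Aa)_u$. The selected vertices are pairwise non-adjacent, so at most $k$ of them lie in $N_v\cup\{v\}$. Taking expectations gives (5).

For the second claim, we may assume by continuity that $a$ and $b$ are positive. By Cauchy–Schwarz,
$$
(a^\top\tilde Ab)^2\le
\Big(\sum_{u,v}\tilde A_{uv}a_ub_v\frac{(\tilde Ab)_v}{(\tilde Aa)_u}\Big)
\Big(\sum_{u,v}\tilde A_{uv}a_ub_v\frac{(\tilde Aa)_u}{(\tilde Ab)_v}\Big).
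$$
By (5), the first factor is at most $k\,b^\top\tilde Ab$ and the second is at most $k\,a^\top\tilde Aa$. ∎

The lemma requires non-negative vectors, so it does not apply to the types directly. We apply it to their martingale increments, which have a common sign because the process is monotone. The same fact underlies Harris' correlation inequality [10].

**Theorem 13.** *Let $G$ be a fixed $K_{1,k+1}$-free graph with average degree $D$, and let $Y_t=\mathrm E[\sigma_t^\top A\sigma_t]$. For all $t\ge1$,*
$$
Y_t\ge Y_1/k^2-2n. \tag{6}
$$
*If $D\ge4k$, then*
$$
\mathrm E[X_1]\ge\frac12+\frac1\pi\arcsin\Big(\frac1k-\frac4D\Big)
\qquad\text{and}\qquad
\mathrm E[X_t]\ge\frac12+\frac1{\pi k^3}-\frac3D\quad\text{for all }t\ge1 .
$$

*Proof.* Let $\omega_1,\omega_2,\dots$ list the initial types and the coins of the first $t$ rounds. For $j\le t$, each $\sigma_j(v)$ is an odd, non-decreasing function of these signs. Revealing them one at a time gives
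$$
\sigma_j=\sum_i\omega_i\,a_{j,i},
$$
where $\omega_ia_{j,i}=\mathrm E[\sigma_j\mid\omega_1,\dots,\omega_i]-\mathrm E[\sigma_j\mid\omega_1,\dots,\omega_{i-1}]$. The vector $a_{j,i}$ is non-negative and depends only on $\omega_1,\dots,\omega_{i-1}$. Terms with different $i$ are orthogonal, so
$$
\mathrm E[\sigma_j(u)\sigma_{j'}(v)]=\sum_i\mathrm E[a_{j,i}(u)\,a_{j',i}(v)]\ge0 \tag{7}
$$
for all vertices $u,v$ and all $j,j'\le t$. In particular, $Y_1\ge0$, which gives (6) for $t=1$.

For $t\ge2$, apply Lemma 12 to each pair $a_{t-1,i},a_{t,i}$, and then apply Cauchy–Schwarz to the sum and the expectation. With (7), this gives
$$
\mathrm E[\sigma_{t-1}^\top\tilde A\sigma_t]\le k\sqrt{(Y_{t-1}+n)(Y_t+n)} .
$$
Let $P=\mathrm E[\sigma_{t-1}^\top A\sigma_t]\ge0$. By (7), the left-hand side is at least $P$. By Lemma 11, $P\ge\max\{Y_1,Y_{t-1}\}$. Therefore
$$
k^2(Y_t+n)\ge\frac{P^2}{P+n}\ge P-n\ge Y_1-n,
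$$
which implies (6).

Now let $D\ge4k$. For an edge $\{u,v\}$, put $c=N_{u\cap v}$ and $H=(\delta_u+\delta_v)/2+3$, and write $\langle\cdot\rangle$ for the average over all edges. Inequality (5) for the indicator vector of $N_u$ gives $\sum_{v\in N_u}1/(N_{u\cap v}+1)\le k$. Hence
$$
\Big\langle\frac H{c+1}\Big\rangle=\frac1{2|E|}\sum_u\sum_{v\in N_u}\frac{\delta_u+3}{N_{u\cap v}+1}\le k\Big(1+\frac3D\Big).
$$
By Jensen's inequality, $\langle(c+1)/H\rangle\ge1/k-3/D$. Moreover, $\langle1/H\rangle\le\langle(1/\delta_u+1/\delta_v)/2\rangle\le1/D$. Thus $\langle c/H\rangle\ge1/k-4/D$.

Since $H\ge\sqrt{(\delta_u+3)(\delta_v+3)}$, Theorem 7 and the convexity of the arcsine on $[0,1]$ give the bound on $\mathrm E[X_1]$. Dividing (6) by $4|E|$ yields $\mathrm E[X_t]-\frac12\ge(\mathrm E[X_1]-\frac12)/k^2-1/D$, and the last claim follows from $\arcsin x\ge x$. ∎

The one-round bound is asymptotically tight for every $k$. The Cartesian product of $k$ copies of the complete graph $K_N$ is $K_{1,k+1}$-free, has degree $k(N-1)$, and has $N_{u\cap v}=N-2$ for every edge. By Theorem 7, its expected fraction tends to $\frac12+\frac1\pi\arcsin\frac1k$ as $N\to\infty$. For unit disk graphs, Theorem 13 gives $\mathrm E[X_1]\ge0.564-O(1/D)$, however the points are placed.

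### 4.3 Small Negative Eigenvalues Yield Strong Segregation

Let $m_d=-\min_{\zeta\in\mathbf R^d}\mathrm E[\cos(\zeta\cdot z)]$, with $z$ uniform in $B$. The standard formula for the Fourier transform of a ball gives
$$
m_d=-\min_{x>0}\ \Gamma\Big(\frac d2+1\Big)\Big(\frac2x\Big)^{d/2}J_{d/2}(x)>0, \tag{8}
$$
where $J$ is the Bessel function and $\Gamma(\cdot)$ the gamma function. For $d=2$, the minimum of $2J_1(x)/x$ is $-0.1322\ldots$, attained at $x\approx5.136$; this is the first ring of the Airy pattern [5, Section 8.5.2]. Thus $0.132<m_2<0.133$.

The degrees may grow arbitrarily slowly, so we do not bound the least eigenvalue of $A$ itself. A bound for vectors with bounded entries suffices.

**Lemma 14.** *Let $G\sim\mathcal G_d(n,r)$ with $d$ fixed, $\bar\delta\to\infty$, and $\bar\delta=o(n)$. There is a random variable $Z\ge0$ with $\mathrm E[Z]=o(n\bar\delta)$ such that, for all $x\in\mathbf R^V$,*
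$$
x^\top Ax\ge-m_d\,np\,\|x\|_2^2-Z\|x\|_\infty^2 .
$$

*Proof.* Let $\varepsilon=\bar\delta^{-1/(d+2)}$, and divide the torus into cubes of side $1/\lceil1/(\varepsilon r)\rceil$. The expected number of vertices in a cube is $\nu=\Theta(\varepsilon^d\bar\delta)\to\infty$. Let $Q_v$ be the cube containing $v$, let $n_v$ be the number of vertices in it, and let $w_v=\min\{1,\nu/n_v\}$. Let $\kappa_{uv}$ be the probability that independent uniform points of $Q_u$ and $Q_v$ have distance at most $r$.

Define $f=\nu^{-1}\sum_vw_vx_v\mathbf 1_{Q_v}$. Each cube has volume $\nu/n$, and $w_v^2n_v\le\nu$. Cauchy–Schwarz within each cube therefore gives $\int f^2\le\|x\|_2^2/n$. Convolution on the torus with the indicator of a ball of radius $r$ is diagonal in the Fourier basis, with eigenvalues at least $-m_dp$. Hence
$$
\sum_{u,v}w_uw_v\kappa_{uv}x_ux_v
=n^2\iint_{\operatorname{dist}(s,s')\le r}f(s)f(s')\,\mathrm ds\,\mathrm ds'
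\ge-m_d\,np\,\|x\|_2^2 .
$$
The claimed inequality thus holds with
$$
Z=\sum_{u,v}|A_{uv}-w_uw_v\kappa_{uv}|\le\sum_{u,v}|A_{uv}-\kappa_{uv}|+2\sum_v\delta_v(1-w_v).
$$

We have $A_{uv}=\kappa_{uv}$ unless $u=v$ or $|\operatorname{dist}(u,v)-r|\le2\sqrt d\,\varepsilon r$. So the first sum on the right has expectation at most $n+O(\varepsilon n\bar\delta)$. For the second, $1-w_v\le|n_v-\nu|/\nu$ and $n_v-1\sim\mathrm{Bin}(n-1,\nu/n)$, so $\mathrm E[(1-w_v)^2]\le(\nu+1)/\nu^2$. Also, $\mathrm E[\delta_v^2]\le\bar\delta^2+\bar\delta$. By Cauchy–Schwarz, the second sum has expectation $O(n\bar\delta/\sqrt\nu)$. ∎

**Lemma 15.** *Under the assumptions of Lemma 14, let $m=m_d$ and $\alpha_d=\frac2\pi\arcsin\sqrt{\beta_d}$. Fix $s\in[2m,1]$ and $\varepsilon>0$. With high probability, all $t\ge2$ satisfy*
$$
2X_t-1\ge(2s+4sm-s^2)\,\alpha_d-m(1+s)^2-\varepsilon .
$$

*Proof.* In this proof, $o(1)$ denotes terms that tend to zero in probability, uniformly in $t$. Let $x=\sigma_{t-1}$ and $y=\sigma_t$, and set
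$$
a=\frac{x^\top Ay}{n^2p},\qquad b=\frac{x^\top Ax}{n^2p},\qquad c=\frac{y^\top Ay}{n^2p},\qquad q=\frac{x^\top y}n .
$$
By Lemma 1, $c=2X_t-1+o(1)$.

We first bound $a$, using Lemma 9 with the weight $h=\rho$. A point $w\in\mathbf R^d$ lies in $z+B$ with probability $\rho(|w|)$. Hence the numerator of $\gamma_\rho(z)$ has mean $\beta_d\operatorname{vol}(B)$, and $\mathrm E[\gamma_\rho(z)]=\sqrt{\beta_d}$. Lemmas 9 and 11 and Jensen's inequality give
$$
a\ge\frac{\sigma_1^\top Ay^\rho}{n^2p}\ge\alpha_d-o(1)\qquad\text{and}\qquad b\le a. \tag{9}
$$

Next, we bound $q$. Since $|x_v+y_v|=1+x_vy_v$,
$$
(x+y)^\top Ax\le\sum_v(1+x_vy_v)\delta_v\le n^2p\,(1+q)+2\sum_v|\delta_v-np| .
$$
The last sum has expectation at most $n(\sqrt{\bar\delta}+1)$. Therefore $q\ge a+b-1-o(1)$.

Finally, Lemma 14 for the vector $y-sx$ gives
$$
c-2sa+s^2b\ge-m(1+s^2-2sq)-o(1).
$$
Substituting the bound on $q$, we obtain
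$$
c\ge2s(1+m)\,a-s(s-2m)\,b-m(1+s)^2-o(1).
$$
As $2m\le s\le1$, the two inequalities in (9) complete the proof. ∎

### 4.4 Proof of Theorem 10

**Large degrees yield a constant advantage.** Average (6) over $G$ with $k=3^d$. By (1),
$$
\mu_t-\frac12\ge9^{-d}\Big(\mu_1-\frac12\Big)-\frac1{\bar\delta}.
$$
For $\bar\delta\ge1$, we have $\eta\ge1/2$, so (3) gives $\mu_1-\frac12\ge\mathrm E[\rho(|z|)]/(11\pi)$. This proves the first statement whenever $\bar\delta$ exceeds a constant $\delta_0$ that depends only on $d$.

**Small degrees yield isolated triangles.** Let $\bar\delta\le\delta_0$. By (7), every edge contributes non-negatively to $\mathrm E[\sigma_t^\top A\sigma_t\mid G]$. A connected component that is a triangle is unanimous after round $1$ with probability $\frac14+\frac34\cdot\frac14=\frac7{16}$, and it then stays unanimous. A unanimous triangle contributes $6$ to $\sigma_t^\top A\sigma_t$, and any other triangle contributes $-2$. Each such component thus contributes at least $3/2$ in expectation, for every $t\ge1$.

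Three given vertices form such a component if the second and third lie within distance $r/2$ of the first, and no further vertex lies within distance $3r/2$ of the first. The latter ball has volume $(3/2)^dp\le3/4$, and $1-x\ge e^{-2x}$ on $[0,3/4]$. The expected number of triangle components is therefore at least
$$
\binom n3\Big(\frac p{2^d}\Big)^2e^{-2(3/2)^d\bar\delta}\ge\frac{n\bar\delta^2}{12\cdot4^d}\,e^{-2(3/2)^d\delta_0}.
$$
By (1), $\mu_t-\frac12\ge\bar\delta\,e^{-2(3/2)^d\delta_0}/(16\cdot4^d)$. This completes the proof of the first statement.

**Two dimensions.** By Lemma 5, $\alpha_2>0.47$. For $s=3/4$, the bound of Lemma 15 without $\varepsilon$ is at least
$$
\Big(\frac{15}{16}+3m_2\Big)\cdot0.47-\frac{49}{16}m_2>0.2208,
$$
where we used $m_2<0.133$. Hence, with high probability, $X_t>0.61$ for all $t\ge2$. Round $1$ is covered by Theorem 6, since $F_2>0.699$.

**High dimensions.** We compare three constants as $d$ grows. First, $\tau^2(1-\tau^2/4)\le3/4$ on $[0,1]$, so Lemma 5 gives
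$$
2F_d-1\le\mathrm E[\rho(|z|)]=\int_0^1d\,\tau^{d-1}\rho(\tau)\,\mathrm d\tau\le d\,(3/4)^{(d-1)/2}.
$$
Second, $\tau(1-\tau^2/4)\ge0.767$ on $[1.1,1.2]$. We restrict $\beta_d=\int_0^2d\,\tau^{d-1}\rho(\tau)^2\,\mathrm d\tau$ to this interval and apply Lemma 5. This gives $\beta_d=\Omega(0.767^d/d)$, and hence $\alpha_d=\Omega(0.76^{d/2})$.

Third, $J_{d/2}$ is positive on $(0,d/2]$ and bounded by $1$ in absolute value [12, Sections 10.14 and 10.21]. By (8) and Stirling's formula,
$$
m_d\le\Gamma\Big(\frac d2+1\Big)\Big(\frac4d\Big)^{d/2}=O\big(\sqrt d\,(2/e)^{d/2}\big).
$$

As $2/e<3/4<0.76$, there is a $d_0$ such that $m_d\le1/2$ and $\alpha_d-4m_d>2F_d-1$ for all $d\ge d_0$. Fix such a $d$. Lemma 15 with $s=1$ shows that, with high probability, $\inf_{t\ge2}X_t$ exceeds $F_d$ by a positive constant. Since $X_1\to F_d$ in probability, the third statement follows. ∎

## 5 Erdős–Rényi Graphs

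The upper bound of $1/2+o(1)$ in [3, Theorem 17] uses that common neighborhoods are typically empty, which requires $\bar\delta=o(\sqrt n)$. The arcsine law shows that only their relative size matters.

**Theorem 16.** *Let $G\sim\mathcal G(n,p)$ with $n\bar\delta\to\infty$. The expected fraction of monochrome edges after the FSP is*
$$
\frac12+\frac{\arcsin p}\pi+o(1).
$$
*In particular, it is $\frac12+o(1)$ if and only if $\bar\delta=o(n)$.*

*Proof.* Given an edge $\{u,v\}$, every other vertex is independently a common neighbor with probability $p^2$. Lemma 8 applies with $\rho=p$ and gives
$$
\frac1\pi\arcsin\Big(p-\frac{5p}{\eta+5}\Big)\le\mu_1-\frac12\le\frac1\pi\arcsin p .
$$
We have $5p/(\eta+5)\le5/(n-2)$, and the arcsine is uniformly continuous on $[0,1]$. So the two bounds differ by $o(1)$, and Lemma 1 transfers the result to $\mathrm E[X_1]$. ∎
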